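# A Finite Quantum Ryll-Nardzewski Theorem with Logarithmic Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of $n$ quantum systems of dimension $d$ is spreadable if its subsequences of any given length all have the same reduced state. We show that, for $k\le n/2$, the first $k$ systems of a spreadable state are within quantum relative entropy $O\big((k^2/n)\log(1+d^2/n)\big)$ of a permutation-invariant state. For fixed $k$ it therefore suffices that $n\gg\log d$, whereas the quantum de Finetti theorem in trace distance requires $n\gg d$. For $2\le k\le n/2$, a refined form of the bound is of optimal order in $n$, $k$ and $d$ when $d\le\sqrt n$ and when $d\ge n^{1+\delta}$ for a fixed $\delta>0$. It is within a factor $O(\log n)$ of optimal otherwise. The proof conditions on quantum systems without measuring them. It rests on a new entropy inequality, which says that exchangeable copies of a system predict it almost as well as arbitrary quantum side information does.

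## 1 Introduction: Ryll-Nardzewski's theorem

A finite or infinite sequence of random variables is *spreadable*, or *contractable*, if $(X_{i_1},\ldots,X_{i_k})$ has the law of $(X_1,\ldots,X_k)$ whenever $i_1<\cdots<i_k$. Unlike exchangeability, this condition never changes the order of the variables. Ryll-Nardzewski [16] discovered that, for infinite sequences, the order is forgotten nonetheless.

**Theorem 1.1 (Ryll-Nardzewski's theorem).** *An infinite sequence of real random variables is spreadable if and only if it is exchangeable.*

Together with de Finetti's representation of exchangeable sequences as i.i.d. mixtures, this is the starting point of the theory of probabilistic symmetries [11].

Both notions make sense for a state $\rho$ of quantum systems $A_1^n=A_1\cdots A_n$, each of dimension $d\ge2$. Write $\rho_k$ for the reduced state of $A_1^k$. We call $\rho$ *spreadable* if $A_{i_1}\cdots A_{i_k}$ has reduced state $\rho_k$ whenever $i_1<\cdots<i_k$, and *exchangeable* if it is invariant under all permutations of the systems. The analogue of Theorem 1.1 holds for infinitely many such systems, as one sees by applying an informationally complete measurement to each. It can fail in more general noncommutative settings [5, 13].

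For finite $n$ the two notions differ, already classically [10]. The two qubits in the state $(|01\rangle+\mathrm i|10\rangle)/\sqrt2$ have equal marginals, so this state is spreadable, but exchanging the qubits produces an orthogonal state. The finite problem is to decide how large $n$ must be before $\rho_k$ is nearly exchangeable.

### 1.1 Approaches through de Finetti's theorem

The standard proofs of Theorem 1.1 show that the sequence is conditionally i.i.d. The argument of Berta, Gavalakis and Kontoyiannis [1], which builds on work of Brandão and Harrow [2], is a finite form of this route. For an exchangeable vector on $d$ letters, they condition on some of the variables and use the chain rule. This gives an i.i.d. mixture whose relative entropy error on $k$ variables is at most
$$\frac{k(k-1)}{2(n-k+1)}\log d. \tag{1}$$
After a rearrangement of the indices, their proof needs only spreadability. For exchangeable vectors, sampling arguments give the optimal rate $O(dk^2/n^2)$; see [7]. Dodos, Tyros and Valettas [6] treat approximately spreadable classical sequences and arrays, with iterated-exponential requirements on $n$.

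In the quantum case this route meets an obstacle. The antisymmetric state of $n=d$ systems is exchangeable, yet its two-system marginal is at trace distance at least $1/2$ from every separable state [3]. Accordingly, finite quantum de Finetti theorems in trace distance require $n$ to be polynomially large in $d$ [3, 9]. Logarithmic dependence is obtained in [2, 14] by measuring the conditioning systems, but the conclusion then holds only against restricted classes of measurements.

Thus no argument that approximates $\rho_k$ by a separable state in trace distance can handle all spreadable states with $n\le d$.

### 1.2 A direct information-theoretic approach

We show that Ryll-Nardzewski's theorem nevertheless holds far into this range. Let $\bar\rho_k$ be the average of $\rho_k$ over the $k!$ permutations of the systems, and define
$$\Delta(\rho_k):=D(\rho_k\|\bar\rho_k)=H(\bar\rho_k)-H(\rho_k).$$
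Here $H$ is the von Neumann entropy, $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$, and logarithms are natural. The quantity $\Delta(\rho_k)$ is the minimum of $D(\rho_k\|\sigma)$ over all exchangeable $\sigma$ [8].

Theorems 2.4 and 2.6 below imply that, for $2\le k\le n/2$,
$$c\,k\log(1+k\gamma_-)\;\le\;\max_{\rho\ \mathrm{spreadable}}\Delta(\rho_k)\;\le\;48\,k\log(1+k\gamma_+), \tag{2}$$
where $c>0$ is an absolute constant and
$$\gamma_+=\min\Big\{1,\frac{\log(1+d^2/n)}{n}\Big\},\qquad
\gamma_-=\min\Big\{1,\frac{\min\{1,d^2/n\}+\log(1+d/n)}{n}\Big\}.$$
The worst case therefore has the following exact orders, with constants depending on $\delta>0$ in the second row.

| Dimension | Order of $\max_\rho\Delta(\rho_k)$ |
|---|---|
| $d\le\sqrt n$ | $k^2d^2/n^2$ |
| $n^{1+\delta}\le d\le e^n$ | $k\log\big(1+(k/n)\log d\big)$ |
| $d\ge e^n$ | $k\log k$ |

In the remaining window the two sides of (2) differ by a factor $O(\log n)$, and we do not determine the exact order. For each fixed $k\ge2$, the worst-case error tends to zero if and only if $n/\log d\to\infty$. Forgetting the order is thus exponentially cheaper, in terms of $d$, than becoming separable. We are not aware of an earlier bound with logarithmic dependence on $d$ for this problem, in relative entropy or in trace distance.

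The upper bound combines the chain-rule argument of [1, 2] with two further steps.

First, the conditioning systems are not measured. A small conditional mutual information then gives no product structure, but it does say that the state nearly maximises the entropy subject to certain marginals. Symmetrisation preserves those marginals, so it can add little entropy. The principle that approximate Markov states are nearly determined by their marginals appears in the work of Kim [12].

Second, we prove a new entropy inequality, Lemma 2.2, which replaces $\log d$ in (1) by a quantity of order $\log(1+d^2/n)$. This allows the chain rule to reach the rate $(k/n)^2$. It was pointed out in [1] that the available classical proof of that rate is not information-theoretic.

## 2 Finite Ryll-Nardzewski theorems

### 2.1 A general bound under spreadability

All quantum systems are finite-dimensional. We write $H(A|B)=H(AB)-H(B)$ and use the following standard facts [15, 18]:

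- Conditional entropy is concave in the state, and $H(A|BC)\le H(A|B)$.
- We have $|H(A|B)|\le H(A)$, and $H(A|B)=-H(A|C)$ if the state of $ABC$ is pure.
- Relative entropy does not increase under quantum channels, even when its second argument is not normalised.

We allow a reference system $R$ of any dimension. A state of $RA_1^n$ is *spreadable relative to $R$* if $RA_{i_1}\cdots A_{i_k}$ has the same reduced state $\rho_k$ for all $i_1<\cdots<i_k$. In the definitions of $\bar\rho_k$ and $\Delta(\rho_k)$, permutations then act only on the $A_i$.

Given $1\le k\le n$, put
$$N=n-k+1,\qquad \kappa=\frac1N\min\Big\{H(A_1),\ \log\Big(1+\frac{4d^2}{N}\Big)\Big\}.$$

**Theorem 2.1 (Spreadability and conditional independence).** *Suppose the state of $RA_1^n$ is spreadable relative to $R$, and let $1\le k\le n$. There are $l,r\ge0$ with $l+k+r\le n$ such that, for $C=RA_1^lA_{l+k+1}^{l+k+r}$,*
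$$\sum_{i=1}^kH(A_{l+i}|C)-H(A_{l+1}^{l+k}|C)\le k(k-1)\kappa. \tag{3}$$

The proof uses two lemmas. The first compares the information about a system held by $a$ exchangeable copies of it with that held by an arbitrary system $B$.

**Lemma 2.2.** *Let $a\ge0$, and let $\sigma$ be a state of $BA_0A_1\cdots A_a$ that is invariant under permutations of the $d$-dimensional systems $A_0,\ldots,A_a$. Then*
$$H(A_0|A_1^a)-H(A_0|B)\le\log\frac{a+d^2}{a+1}.$$

*Proof.* Let $F_i$ be the operator that swaps $A_0$ and $A_i$. On $A_0^a$ define
$$L=\frac1{a+1}\Big(dI+\sum_{i=1}^aF_i\Big),\qquad\text{so that}\qquad \operatorname{Tr}_{A_0}L=\lambda I,\quad \lambda=\frac{a+d^2}{a+1}.$$
We will compare both conditional entropies with $-\operatorname{Tr}\sigma\log L$.

Introduce a copy $A_i'$ of each $A_i$, and let $F_i'$ and $L'$ be the corresponding operators on the copies. Let $\Pi$ be the projector onto the symmetric subspace of the $a+1$ pairs $A_iA_i'$, $0\le i\le a$. Let $\Pi_0$ be the analogous projector for the pairs with $1\le i\le a$. Decomposing the symmetric group into cosets gives
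$$\Pi=\frac1{a+1}\Big(I+\sum_{i=1}^aF_iF_i'\Big)\Pi_0,$$
and therefore
$$\operatorname{Tr}_{A_0'}\Pi=L\Pi_0,\qquad \operatorname{Tr}_{A_0}\Pi=L'\Pi_0. \tag{4}$$
Both $L$ and $L'$ commute with $\Pi_0$.

We first check that $L$ is positive definite. Let $Z$ and $Z_0$ be the partial traces of $\Pi$ and $\Pi_0$ over their primed systems. They are positive definite, because each projector dominates the projector onto a product of maximally entangled vectors. By (4), $L=Z(I\otimes Z_0)^{-1}$. So the Hermitian operator $L$ is a product of two positive definite operators, and its eigenvalues are positive.

Tracing out $A_0$ gives $D(\sigma_{A_0^a}\|L)\ge D(\sigma_{A_1^a}\|\lambda I)$, that is,
$$H(A_0|A_1^a)\le\log\lambda-\operatorname{Tr}\sigma\log L. \tag{5}$$

Next, add a copy $B'$ of $B$ and consider the purification
$$|\psi\rangle=(\sqrt\sigma\otimes I)\sum_e|e\rangle|e\rangle,$$
where $e$ runs over the standard product basis. Permutations are real in this basis and commute with $\sqrt\sigma$, so $\Pi|\psi\rangle=|\psi\rangle$. This is the symmetric purification used in [3]. Its marginal on the primed systems is the transpose of $\sigma$. Since $L$ is real and symmetric,
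$$\operatorname{Tr}\psi\log L'=\operatorname{Tr}\sigma\log L.$$

Let $E$ consist of $A_0'$ and the pairs $A_iA_i'$, $1\le i\le a$. The states $\psi_{A_0E}$ and $\psi_E$ are supported in the ranges of $\Pi$ and $\Pi_0$, respectively. Tracing out $A_0$ and using (4),
$$-H(A_0E)=D(\psi_{A_0E}\|\Pi)\ge D(\psi_E\|L'\Pi_0)=-H(E)-\operatorname{Tr}\sigma\log L.$$
As the state of $A_0EBB'$ is pure, it follows that
$$H(A_0|B)=-H(A_0|EB')\ge-H(A_0|E)\ge-\operatorname{Tr}\sigma\log L. \tag{6}$$
Subtracting (6) from (5) proves the lemma. ∎

To apply this without exchangeability, we condition on both sides of a system. For a state that is spreadable relative to $R$, and for $l+r<n$, let
$$h(l,r)=H\big(A_{l+1}\,\big|\,RA_1^lA_{l+2}^{l+r+1}\big).$$
This is the entropy of any one system given $R$, any $l$ systems to its left and any $r$ systems to its right. It is nonincreasing in $l$ and in $r$.

**Lemma 2.3.** *For each $0\le a<n$ there are $l,r\ge0$ with $l+r=a$ such that*
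$$h(l,r)-h(l',r')\le\log\frac{a+d^2}{a+1}\qquad\text{whenever } l'+r'+a+1\le n.$$

*Proof.* Choose $(l,r)$ to minimise $h(l,r)$ subject to $l+r=a$. Given $l'$ and $r'$, take a block of $a+1$ consecutive systems with $l'$ systems to its left and at least $r'$ to its right. Let $B$ consist of $R$, the $l'$ systems on the left and $r'$ of those on the right. Average the joint state of $B$ and the block over permutations of the block. Call the result $\sigma$, and name the systems of the block $A_0,\ldots,A_a$.

Before averaging, all systems of the block have the same joint state with $B$. Hence $H(A_0|B)_\sigma=h(l',r')$.

In each permuted state, $H(A_0|A_1^a)$ is the entropy of one system given $t$ systems to its left and $a-t$ to its right, for some $t$. This is at least $h(t,a-t)\ge h(l,r)$. By concavity, $H(A_0|A_1^a)_\sigma\ge h(l,r)$. Now apply Lemma 2.2. ∎

*Proof of Theorem 2.1.* We may assume $k\ge2$. By spreadability and the chain rule, the left side of (3) equals
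$$T(l,r)=\sum_{i=0}^{k-1}\big[h(l,r)-h(l+i,r)\big].$$
Let $M\ge1$ satisfy $l+M-1+k+r\le n$. Telescoping and the monotonicity of $h$ give
$$\begin{aligned}
\frac1M\sum_{m=0}^{M-1}T(l+m,r)&=\frac1M\sum_{i=1}^{k-1}\sum_{j=0}^{i-1}\big[h(l+j,r)-h(l+j+M,r)\big]\\
&\le\frac{k(k-1)}{2M}\big[h(l,r)-h(l+M+k-2,r)\big].
\end{aligned} \tag{7}$$
At least one term of the average obeys the same bound. We make two choices of parameters.

First take $l=r=0$ and $M=N$. The last bracket in (7) is at most $2H(A_1)$, which gives the bound $k(k-1)H(A_1)/N$.

Second, take $a=\lfloor N/4\rfloor$, the pair $(l,r)$ from Lemma 2.3, and $M=N-2a\ge N/2$. Then $(l+M+k-2)+r+a+1=n$, so that lemma applies to the last bracket. Since $a+1\ge N/4$, the bracket is at most $\log(1+4d^2/N)$.

The better of the two choices gives (3). ∎

For a classical vector on $d$ letters, the left side of (3) bounds the relative entropy to an i.i.d. mixture, by the convexity argument of [1]. Theorem 2.1 then gives a de Finetti error of at most $4k^2d^2/N^2$ by an entropy argument. This has the optimal dependence on $k$ and $n$ for $k\le n/2$, although it has $d^2$ where the sampling bound has $d$.

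### 2.2 Explicit Ryll-Nardzewski-style theorems

We now turn conditional independence into symmetry. The following is our main result.

**Theorem 2.4 (Finite quantum Ryll-Nardzewski theorem).** *Suppose the state $\rho$ of $RA_1^n$ is spreadable relative to $R$. For every $1\le k\le n$,*
$$D(\rho_k\|\bar\rho_k)\le k(k-1)\kappa\le\frac{k(k-1)}{n-k+1}\log d, \tag{8}$$
*and*
$$D(\rho_k\|\bar\rho_k)\le3k\log\big(1+(k-1)\min\{1,\kappa\}\big). \tag{9}$$

For $k\le n/2$ we have $\min\{1,\kappa\}\le16\gamma_+$, so (9) gives the upper bound in (2).

*Proof.* Take $l$, $r$ and $C$ from Theorem 2.1. Let $\omega$ be the state of $CA_{l+1}^{l+k}$, and let $\bar\omega$ be its average over permutations of $A_{l+1}^{l+k}$. The marginals $\omega_{CA_{l+i}}$ are all equal, so $\bar\omega$ has these same marginals. By data processing and strong subadditivity,
$$\begin{aligned}
D(\rho_k\|\bar\rho_k)\le D(\omega\|\bar\omega)&=H(A_{l+1}^{l+k}|C)_{\bar\omega}-H(A_{l+1}^{l+k}|C)_\omega\\
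&\le\sum_{i=1}^kH(A_{l+i}|C)_\omega-H(A_{l+1}^{l+k}|C)_\omega.
\end{aligned}$$
Together with (3), this proves (8).

For (9), write $u=(k-1)\kappa$. If $\kappa\ge1$, the claim follows from $\Delta(\rho_k)\le\log k!$. If $\kappa<1$ and $u\le1$, it follows from (8).

In the remaining case, divide $\{1,\ldots,k\}$ into $b=\lceil u\rceil$ consecutive blocks with sizes $s_j\le\lceil k/b\rceil$, so that $s_j-1\le(k-1)/b$. Let $\mathcal T_j$ be the channel that averages over permutations of block $j$.

Fix $j$. By spreadability, we can realise $\rho_k$ with the earlier blocks at the far left of $A_1^n$ and the later blocks at the far right. Absorb these blocks into the reference system. The $n-k+s_j$ systems between them are spreadable relative to this larger reference. Apply (8) to $s_j$ of these systems. The values of $N$ and $\kappa$ are unchanged, so
$$D(\rho_k\|\mathcal T_j\rho_k)\le s_j(s_j-1)\kappa\le s_ju/b.$$

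The channels $\mathcal T_j$ commute. With $\mathcal T=\mathcal T_{j-1}\cdots\mathcal T_1$, data processing gives
$$H(\mathcal T_j\mathcal T\rho_k)-H(\mathcal T\rho_k)=D(\mathcal T\rho_k\|\mathcal T\mathcal T_j\rho_k)\le s_ju/b.$$
Summing over $j$, the state $\tilde\rho=\mathcal T_b\cdots\mathcal T_1\rho_k$ satisfies $H(\tilde\rho)\le H(\rho_k)+k$.

Finally, $\bar\rho_k$ is a mixture of $k!/\prod_js_j!\le b^k$ unitary conjugates of $\tilde\rho$. Hence
$$\Delta(\rho_k)\le k\log b+k\le3k\log(1+u),$$
because $b\le1+u$ and $u>1$. ∎

From now on $R$ is trivial. Write $\|\rho-\sigma\|=\frac12\operatorname{Tr}|\rho-\sigma|$ for the trace distance. By spreadability, $\bar\rho_k$ is the $k$-system marginal of the exchangeable state $\bar\rho_n$. Pinsker's inequality and (8) therefore give the following.

**Corollary 2.5 (Transfer from exchangeable to spreadable states).** *For every spreadable state $\rho$ of $A_1^n$ there is an exchangeable state $\sigma$ of $A_1^n$ such that, for all $k\le n$,*
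$$\|\rho_k-\sigma_k\|\le\min\left\{k\sqrt{\frac{\log d}{2(n-k+1)}},\ \frac{\sqrt2\,kd}{n-k+1}\right\}.$$

Every finite de Finetti theorem for exchangeable states, in a norm dominated by the trace distance, thus extends to spreadable states with this additional error. For $k\le n/2$, the trace-distance bound $O(kd^2/n)$ of [3] and the one-way LOCC bound $O(k\sqrt{(\log d)/n})$ of [14] both keep their order.

### 2.3 Examples and lower bounds

**Theorem 2.6 (Lower bound).** *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $2\le k\le n$, some spreadable state of $A_1^n$ satisfies*
$$\Delta(\rho_k)\ge c\,k\log(1+k\gamma_-).$$

Below, $c$ and the constants in $O(\cdot)$ are absolute and may change from line to line. The next lemma reduces the problem to a calculation on three systems.

A Hermitian operator $K$ on two systems is *antisymmetric* if swapping the systems changes its sign. We write $K_{ij}$ for $K$ acting on $A_iA_j$, in that order, so that $K_{ji}=-K_{ij}$.

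**Lemma 2.7.** *Let $(\rho,K)$ be a random pair taking finitely many values, where $\rho$ is a spreadable state of at least $\max\{n,3\}$ systems and $K$ is antisymmetric. Write $\langle X\rangle=\mathbb E\operatorname{Tr}\rho X$. Suppose that $\langle K_{12}\rangle=\mu>0$, that $\langle K_{12}^2\rangle\le v$, and that for some $\beta\ge0$,*
$$\operatorname{Re}\langle K_{ij}K_{il}\rangle-\langle K_{ij}\rangle\langle K_{il}\rangle\le\frac{\beta v}{n}\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}. \tag{10}$$
*Then, for $2\le k\le n$,*
$$\mathbb E\,\Delta(\rho_k)\ge c_\beta\,k\log(1+k\mu^2/v),$$
*where $c_\beta>0$ depends only on $\beta$.*

*Proof.* Let $U_1,\ldots,U_k$ be uniform on $[-1,1]$, independent of each other and of $(\rho,K)$. Let $Q_i$ be the system of $\rho_k$ whose index is the rank of $U_i$.

Fix $(\rho,K)$. Given $U_1^k$, the state of $Q_1^k$ is a permutation of $\rho_k$, and its average state is $\bar\rho_k$. By independence of the $U_i$ and by symmetry,
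$$\Delta(\rho_k)=I(U_1^k;Q_1^k)\ge\sum_{i=1}^kI(U_i;Q_1^k)=kI(U_1;Q_1^k).$$
Let $Y$ be the outcome of measuring the observable
$$-\frac1{(k-1)\mu}\sum_{j=2}^kK_{Q_1Q_j}.$$
Data processing, and the independence of $U_1$ from $(\rho,K)$, give $\mathbb E\,\Delta(\rho_k)\ge kI(U_1;Y)$.

We have
$$\mathbb E[Y|U_1^k]=\frac1{k-1}\sum_{j=2}^k\operatorname{sgn}(U_1-U_j).$$
Given $U_1$, this has mean $U_1$ and variance at most $1/(k-1)$. By (10) and spreadability,
$$\operatorname{Var}(Y|U_1^k)\le\frac{(1+\beta)v}{(k-1)\mu^2}.$$
Since $\mu^2\le v$, we obtain
$$\mathbb E[Y|U_1]=U_1,\qquad \mathbb E(Y-U_1)^2\le s:=\frac{(2+\beta)v}{(k-1)\mu^2}.$$

The Gaussian bound on differential entropy gives $I(U_1;Y)\ge\frac12\log\frac2{\pi es}$. For large $s$ we use Pinsker's inequality instead, which gives $\mathbb E\big[\mathbb E[U_1|Y]^2\big]\le2I(U_1;Y)$. By Cauchy–Schwarz,
$$\tfrac19=(\mathbb E\,U_1Y)^2\le2I(U_1;Y)\big(\tfrac13+s\big).$$
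The two bounds together yield $I(U_1;Y)\ge c\log(1+1/s)$, and the lemma follows. ∎

The first example shows that the factor $d^2$ is necessary when $d$ is small.

**Example 1.** We may assume that $d$ is even, by passing to a subspace. Let $\Phi$ be the projector onto the vector
$$d^{-1/2}\sum_{x=1}^{d/2}\big(|2x-1,2x\rangle+\mathrm i\,|2x,2x-1\rangle\big).$$
This vector is maximally entangled, and it is orthogonal to its image under the swap.

Choose a uniformly random perfect matching of $2n$ systems. Put each matched pair $i<j$ in the state $\Phi_{ij}$, and let $\rho$ be the resulting mixture. The law of the partial matching induced on a subsequence depends only on its length. Systems whose partners lie outside the subsequence are maximally mixed. So $\rho$ is spreadable.

Take $K_{12}=\Phi_{12}-\Phi_{21}$ and $p=1/(2n-1)$. Then $\rho_2=p\Phi+(1-p)I/d^2$ and $K_{12}^2=\Phi_{12}+\Phi_{21}$. So $\mu=p$, and we may take $v=p+2/d^2$.

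Both partial traces of $K$ vanish. Hence only matchings that join $j$ to $l$ contribute to $\langle K_{ij}K_{il}\rangle$. For those matchings, $A_iA_j$ and $A_iA_l$ are each maximally mixed, so Cauchy–Schwarz bounds the contribution by $2p/d^2$. The left side of (10) is therefore at most $2p/d^2+p^2=pv\le v/n$.

Lemma 2.7 applies, with
$$\frac{\mu^2}{v}\ge\frac cn\min\Big\{1,\frac{d^2}n\Big\}. \tag{11}$$

The second example is classical, and it shows that the logarithm is necessary when $d$ is large. It uses a spreadable sequence that avoids a random list of forbidden ordered pairs.

Write $[m]=\{1,\ldots,m\}$. For integers $g\ge3$ and $m\ge g^{50}$, put
$$p=\min\Big\{\frac12,\frac{\log m}{20g}\Big\}\ge\frac1g.$$
Let $\xi(x,y)$, for distinct $x,y\in[m]$, be independent Bernoulli($p$) variables. Let $\nu$ be the following law of a pair $(\xi,X_1^3)$. The triple $X_1^3$ is uniform among triples of distinct elements of $[m]$. Given this triple, $\xi$ is conditioned on $\xi(X_i,X_j)=0$ for $1\le i<j\le3$.

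**Lemma 2.8.** *There are a nonempty set $G$ of values of $\xi$ and, for each $\xi\in G$, a spreadable law $P^\xi$ on $([m]\cup\{*\})^g$, with the following property. If $\xi$ is conditioned on $G$ and $X_1^g\sim P^\xi$, then the law of $(\xi,X_1^3)$ is within total variation distance $O(g^{-4})$ of $\nu$.*

The proof is given in Section 2.4.

**Example 2.** Let $g\ge g_0$, where $g_0$ is a sufficiently large absolute constant. Put $b=\lceil n/g\rceil$ and $n'=gb$, and draw $\xi$ conditioned on $G$.

Given $\xi$, divide $[n']$ uniformly at random into $b$ labelled groups of size $g$. Along each group, in increasing order, place an independent sample from $P^\xi$. Each position records its symbol and the label of its group. The labels are exchangeable and $P^\xi$ is spreadable, so for every $\xi\in G$ this defines a spreadable law on $b(m+1)$ letters. Let $\rho$ be the corresponding diagonal state.

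Let $K$ be the diagonal observable that equals $\xi(y,x)-\xi(x,y)$ when the two positions have the same label and carry distinct symbols $x,y\in[m]$, in that order. It equals $0$ otherwise. Under $\nu$, the three variables $\xi(X_j,X_i)-\xi(X_i,X_j)$, $i<j$, are independent Bernoulli($p$).

Two given positions share a group with probability $\theta=(g-1)/(n'-1)$. Three do so with probability $\theta\theta'$, where $\theta'=(g-2)/(n'-2)$. By Lemma 2.8,
$$\langle K_{12}\rangle=\theta\big(p+O(g^{-4})\big),\qquad \langle K_{12}^2\rangle=\theta\big(p+O(g^{-4})\big),$$
$$\langle K_{ij}K_{il}\rangle=\theta\theta'\big(\operatorname{sgn}(j-i)\operatorname{sgn}(l-i)\,p^2+O(g^{-4})\big).$$
Since $p\ge1/g$ and $g\ge g_0$, we have $\mu\ge\theta p/2$, and we may take $v=2\theta p$. Also $|\theta-\theta'|\le2/n'$ and $\theta\le g/n'$. So the left side of (10) is
$$O\big(\theta p^2/n'+\theta^2g^{-4}\big)=O(v/n).$$
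As $\theta\ge1/(2b)$, Lemma 2.7 applies with an absolute constant $\beta$ and
$$\frac{\mu^2}v\ge\frac{p}{16b}\ge c\min\Big\{\frac1b,\frac{\log m}{gb}\Big\}. \tag{12}$$

*Proof of Theorem 2.6.* Both examples may be restricted to their first $n$ systems. It suffices to find one of them, in dimension at most $d$, with $\mu^2/v\ge c\gamma_-$. Lemma 2.7 then gives the result for some realisation of $\rho$, since $\log(1+cx)\ge c\log(1+x)$ for $0<c\le1$.

If $d/n\le2g_0^{50}$, then $\log(1+d/n)=O(\min\{1,d^2/n\})$, and (11) is enough.

Otherwise $\gamma_-=O(\min\{1,n^{-1}\log(d/n)\})$, and we use Example 2 with
$$m=\lfloor d/n\rfloor-1,\qquad g=\min\big\{\lfloor m^{1/50}\rfloor,\ g_0n\big\}.$$
Then $g\ge g_0$, $b(m+1)\le d$ and $gb\le(g_0+1)n$. The second term in the minimum in (12) is thus at least $c(\log m)/n$.

If $b=1$, the first term equals $1$. If $b>1$, then $g<n$, so $g=\lfloor m^{1/50}\rfloor\ge c\log m$ and $1/b\ge g/(2n)\ge c(\log m)/n$. In either case $\mu^2/v\ge c\gamma_-$. ∎

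Since $1+d^2/n\le n(1+d/n)^2$, the ratio $\gamma_+/\gamma_-$ is $O(\log n)$ for $d\ge\sqrt n$. It is bounded for $d\le\sqrt n$, and bounded in terms of $\delta$ for $d\ge n^{1+\delta}$. This justifies the statements following (2).

### 2.4 A non-information-theoretic construction

It remains to prove Lemma 2.8. The uniform law on sequences that avoid the forbidden pairs need not be exactly spreadable. We obtain exact spreadability by prescribing the probabilities of all patterns of unerased symbols, and letting a rare erasure symbol $*$ absorb the discrepancies. The resulting inclusion–exclusion formula resembles Shearer's construction [17]. The work lies in showing that it is nonnegative.

*Proof of Lemma 2.8.* Put $\tau=m^{-1/10}\le g^{-5}$, and note that $(1-p)^{-g}\le e^{2pg}\le1/\tau$. For $S\subseteq[g]$ and distinct elements $y_i\in[m]$, $i\in S$, let
$$w_S(y)=\prod_{i,j\in S,\ i<j}\frac{1-\xi(y_i,y_j)}{1-p}.$$

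*Step 1: A spreadable signed measure.* Choose a uniformly random injection $y:[g]\to[m]$. For $S\subseteq J\subseteq[g]$, set
$$q_S^J(y)=\sum_{S\subseteq V\subseteq J}(-1)^{|V\setminus S|}(1-\tau)^{|V|}w_V(y).$$
Give weight $q_S^{[g]}(y)$ to the word that equals $y$ on $S$ and $*$ elsewhere, and average over $y$. This defines a signed measure $P^\xi$.

For $j\in J\setminus S$, the terms with $j\in V$ cancel in the sum $q_S^J+q_{S\cup\{j\}}^J$, leaving $q_S^{J\setminus\{j\}}$. So the marginal $P_J^\xi$ on the coordinates in $J$ is given by the same recipe with the weights $q_S^J$. These involve $J$ only through its ordering. Hence $P^\xi$ is spreadable. Taking $J=\emptyset$ shows that its total mass is $1$.

*Step 2: A centred expansion.* For disjoint sets $S$ and $T$, put
$$f_{S,T}=\sum_{V\subseteq T}(-1)^{|T\setminus V|}w_{S\cup V},\qquad\text{so that}\qquad w_{S\cup V}=\sum_{T\subseteq V}f_{S,T}.$$
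Let $x$ be a word on $J$ whose unerased symbols are distinct and occupy the set $S$, and put $s=|S|$. All other words have mass zero. Let $W_T(x)$ be the average of $f_{S,T}(y)$ over injections $y:S\cup T\to[m]$ that agree with $x$ on $S$.

Write $(m)_s=m(m-1)\cdots(m-s+1)$. Substituting the expansion of $w_{S\cup V}$ into $q_S^J$ and applying the binomial theorem gives
$$P_J^\xi(x)=\frac{(1-\tau)^s}{(m)_s}\sum_{T\subseteq J\setminus S}\tau^{|J|-s-|T|}(\tau-1)^{|T|}W_T(x). \tag{13}$$

Here $W_\emptyset(x)=w_S(x)$. Let $G$ be the event that
$$|W_T(x)|\le\tau^{2|T|}w_S(x) \tag{14}$$
for all $S\subseteq[g]$, all injections $x:S\to[m]$ and all nonempty $T\subseteq[g]\setminus S$. Since $(1+\tau)^g-1\le2g\tau<1$, equation (13) shows that, on $G$,
$$P_J^\xi(x)\ge(1-2g\tau)(1-\tau)^s\tau^{|J|-s}\frac{w_S(x)}{(m)_s}\ge0. \tag{15}$$
Thus $P^\xi$ is a spreadable probability measure for every $\xi\in G$.

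*Step 3: The event $G$ is likely.* Fix $S$, $x$ and $T$, with $t=|T|\ge1$. Condition on the values of $\xi$ on pairs within $x(S)$. This fixes $w=w_S(x)$. At most $gt$ pairs of indices meet $T$, so
$$|f_{S,T}|\le(2/\tau)^tw.$$
If $w=0$, then (14) holds. Otherwise let $\ell=32g$, and write $W_T(x)^\ell$ as the average of $\prod_{i=1}^\ell f_{S,T}(y^{(i)})$ over $\ell$ independent extensions $y^{(i)}$ of $x$.

Consider the $\ell t$ values that these extensions take on $T$. Suppose that some value $z=y_j^{(i)}$ occurs only once. Only the $i$th factor depends on the variables $\xi(z,\cdot)$ and $\xi(\cdot,z)$. Averaging over these variables replaces $w_{S\cup V}$ by $w_{S\cup(V\setminus\{j\})}$ in that factor, so its terms cancel in pairs. The product then has mean zero.

If no value occurs only once, then at least $\ell t/2$ of the values, listed in order, repeat an earlier one. Given the preceding values, each is a repeat with probability at most
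$$\frac{\ell t}{m-g}\le\frac{64g^2}m=(8g\tau^5)^2.$$
By a union bound over the positions of the repeats, this case has probability at most $2^{\ell t}(8g\tau^5)^{\ell t}$. Since $32g\tau\le1$,
$$\mathbb E\,W_T(x)^\ell\le w^\ell(32g\tau^4)^{\ell t}\le w^\ell\tau^{3\ell t}.$$

As $\ell$ is even, Markov's inequality shows that (14) fails with probability at most $\tau^\ell\le m^{-3g}$. There are at most $(m+2)^g\le m^{2g}$ triples $(S,x,T)$. Hence $\Pr(G^c)\le m^{-g}\le\tau$.

*Step 4: Comparison with $\nu$.* Let $\pi$ be the unconditioned law of $\xi$. For triples $x$ of distinct elements of $[m]$,
$$\nu(\xi,x)=\pi(\xi)\,\frac{w_{[3]}(x)}{(m)_3}.$$
Since $w_{[3]}\le8$, we have $\nu(\xi\notin G)\le8\tau$. By (15) with $J=S=[3]$, the law of $(\xi,X_1^3)$ in the lemma is pointwise at least
$$(1-2g\tau)(1-\tau)^3\,\mathbf 1_G\,\nu.$$
Its total variation distance from $\nu$ is therefore at most $2g\tau+11\tau=O(g^{-4})$. ∎
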